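# Near-Optimal Generalization Rates for Deep Neural Networks of Any Width Trained by Adam and AdamW Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lashkari and Gheibi stated a generalization bound of order $\eta Tb\gamma^2/(\epsilon\sqrt N)$ for Adam with a convex $\gamma$-Lipschitz loss. Their argument treats the model as linear in its trained parameters, and we show that the bound fails for general networks. We prove the rate $N^{-1/2}$, up to logarithms of $N$, for fully connected networks of any fixed depth with all layers trained, Gaussian initialization, and an activation such as GELU, SiLU, softplus or tanh. The loss need not be convex. With maximal-update learning rates, the bound is independent of the width, the input dimension, the batch size $b$ and the stabilizer $\epsilon$. For AdamW it is also independent of the number of iterations.

If the square root of the loss is Lipschitz, the rate improves to $\tilde O(\sqrt{R_{emp}/N}+1/N)$. This covers the Jeffries–Matusita loss of label distribution learning.

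## 1 Introduction

Adam [2] and AdamW [3] are the default optimizers of deep learning, so it matters how well the models they produce generalize. Lashkari and Gheibi [1] related this question to the Lipschitz constant $\gamma$ and the maximum value $L$ of the loss. For $T$ steps of Adam with learning rate $\eta$ and batch size $b$ on $N$ samples, their main theorem bounds the generalization error, with probability $1-\delta$, by

$$\frac{2\eta}{\epsilon}\left(4\Big(\frac{b\gamma}{N}\Big)^2\sqrt{T\log\tfrac2\delta}+\frac{bT\gamma^2}{N}\Big(1+\sqrt{2N\log\tfrac2\delta}\Big)\right)+L\sqrt{\frac{\log(2/\delta)}{2N}}.\tag{1}$$

Here $\epsilon=10^{-8}$ is Adam's stabilizer. Their AdamW bound grows like $T^2$ under a constant schedule. Both proofs write the output as a linear function of the parameters, so they do not cover trained hidden layers.

This paper has four contributions. First, for networks with $D$ trained hidden layers and $M$ outputs, we replace (1) by

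$$\frac{\gamma\sqrt M\,\Lambda^{a}}{\sqrt N}+3L\sqrt{\frac{\log(4/\delta)}{2N}},\qquad \Lambda=O\big(1+\eta T+\log(N/\delta)\big),$$

where $a$ depends only on $D$, and $\eta$ is the base learning rate in the maximal-update scaling. Second, we prove a faster rate for losses with a Lipschitz square root, which reaches $\tilde O(1/N)$ at zero training error. Third, for AdamW with weight decay $\lambda$, we replace $T$ by a quantity at most $1/\lambda$. Fourth, we give a counterexample to (1), so some restriction on the network is unavoidable.

## 2 Related Work

The analysis in [1] uses uniform stability, following the treatment of SGD in [4, 5]. Stability has also been studied for adaptive methods [6] and for momentum SGD [7] under smoothness conditions on the training objective. We instead prove uniform convergence over all parameters that the optimizer can reach. The coordinatewise bound on Adam's steps that defines this set is well known; see [8].

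Among norm-based bounds, the size-independent results for deep networks [9, 10, 11] use Frobenius norms measured from the origin. At a Gaussian initialization of width $n$, these norms have order $\sqrt n$. Bounds that use the distance from initialization, with at most logarithmic dependence on width, are known for one hidden layer [12]; see also [10, 13]. Rates for wide deep networks are known in the kernel regime [14], where the features barely move.

The closest result is due to Daniely and Granot [15], who use the same derivative condition on the activation as we do. They allow any initialization of bounded spectral norm. In our normalization, their bound for a scalar output and a ball of constant radius is $\tilde O((\gamma+L\sqrt n)/\sqrt N)$. We remove the factor $\sqrt n$ for Gaussian initialization while keeping the rate in $N$. Nagarajan and Kolter [16] proved a width-independent $N^{-1/2}$ bound for linear networks and asked about nonlinear ones, with ReLU in mind. Theorem 1 answers their question for smooth activations.

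Several of our tools adapt earlier ideas. Unbiased estimation of a network from independent copies of its lower layers comes from [15]. Our estimator is a jackknife with bounded coefficients [17]. The change of measure is the PAC-Bayesian one [18]. Exposing a Gaussian matrix along successive subspaces follows [19]. The passage to fast rates follows Srebro, Sridharan and Tewari [20]. The main new ingredient is Lemma 2.

## 3 Preliminaries

The training set consists of $N\ge3$ i.i.d. pairs $(x_i,y_i)$ with $x_i\in\mathbb R^d$ and $\|x_i\|\le1$. The loss $\ell(\hat y,y)$ takes values in $[0,L]$, where $\hat y\in\mathbb R^M$. Unmarked norms are Euclidean or spectral, $C$ denotes absolute constants, and $\xi_i,\xi_{ij}$ are independent uniform signs.

**Definition 1 (Generalization error).** Let $R_{true}(f)=\mathbb E\,\ell(f(x),y)$ and $R_{emp}(f)=\frac1N\sum_i\ell(f(x_i),y_i)$. The generalization error is $E(f)=R_{true}(f)-R_{emp}(f)$.

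**Definition 2 (Lipschitzness).** A loss is $\gamma$-Lipschitz if $|\ell(z,y)-\ell(z',y)|\le\gamma\|z-z'\|$ for all $z,z',y$.

**Definition 3 (Admissible activation).** Let $A\ge2$. A function $\sigma$ is $A$-admissible if $|\sigma^{(j)}|\le A^jj!$ for all $j\ge1$, and $|\sigma-\sigma_\infty|\le A$ for some $\sigma_\infty(z)=a_+\max(z,0)+a_-\min(z,0)$.

Tanh, sigmoid, softplus, SiLU and GELU are admissible. Each has a derivative that is bounded and holomorphic on a strip, so Cauchy's estimates apply. Each is within a constant of $0$ or of ReLU.

We use the Dudley, Sudakov, Khintchine–Kahane and Donsker–Varadhan inequalities in their standard forms [21, 22], together with the following facts.

- **(F1)** [21] A standard Gaussian vector lies within distance $s$ of a given closed set of measure at least $1/2$ with probability at least $1-e^{-s^2/2}$. A 1-Lipschitz function of it is $C$-subgaussian about its mean. So is a convex 1-Lipschitz function of independent signs.
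- **(F2)** [21] For independent centered $Y_j$ and $q\ge2$, we have $\|\sum_j Y_j\|_{L_q}\le C\sqrt q\,(\sum_j\|Y_j\|_{L_q}^2)^{1/2}$.
- **(F3)** [23] For i.i.d. $k\times k$ matrices with $0\preceq Y_j\preceq cI$ and $\mathbb EY_j=I$, we have $\mathbb P(\lambda_{\min}(\sum_{j\le q}Y_j)\le q/2)\le ke^{-q/(8c)}$.
- **(F4)** [24] For $\gamma$-Lipschitz $h_i:\mathbb R^M\to\mathbb R$ and any bounded set of tuples $(z_i)$, we have $\mathbb E\sup\sum_i\xi_ih_i(z_i)\le\sqrt2\gamma\,\mathbb E\sup\sum_{i,j}\xi_{ij}z_{ij}$.
- **(F5)** [25] For a fixed class, let $\hat{\mathfrak R}=\frac1N\mathbb E_\xi\sup_f\sum_i\xi_i\ell(f(x_i),y_i)$. Each of $2\hat{\mathfrak R}+3L\sqrt{\log(2/\delta)/(2N)}$ and $2\mathbb E\hat{\mathfrak R}+L\sqrt{\log(1/\delta)/(2N)}$ bounds $\sup_fE(f)$ with probability at least $1-\delta$.
- **(F6)** [26] Let $\tau\le c$. If a subset of $[0,c]^m$ has fat-shattering dimension at most $q\ge1$ at margin $\tau/4$, it has a sup-norm $\tau$-cover of log-cardinality at most $Cq\log^2(2mc/\tau)$.

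## 4 Formulation of the Learning Problem

Let $n_0=d$, $n_1=\dots=n_D=n$ and $n_{D+1}=M$. For $\theta=(W_1,\dots,W_{D+1})$ with $W_k\in\mathbb R^{n_k\times n_{k-1}}$ and an $A$-admissible $\sigma$, define

$$u_0(x)=x,\qquad u_k(x)=n^{-1/2}\sigma\big(\sqrt n\,W_ku_{k-1}(x)\big),\qquad f^\theta(x)=W_{D+1}u_D(x).$$

The neuron values $\sqrt n\,u_k$ obey the usual recursion and have entries of order one.

For $k\le D$, the initialization is $W_k^0=s_kG_k/\sqrt n$ with $s_k\in[0,A]$. The $G_k$ are standard Gaussian matrices, independent of each other and of the data. The matrix $W^0_{D+1}$ is fixed, with $\|W_{D+1}^0\|_F\le B$. Put

$$\Theta_\rho=\{\theta:\ \|W_k-W_k^0\|_F\le\rho\text{ for all }k\},\qquad \Lambda=A+B+\rho+\log(N/\delta).$$

The case $D=0$ is the linear model used in the proofs of [1].

### 4.1 A Loss Function for Label Distribution Learning

The loss recommended in [1, 5] is the generalized Jeffries–Matusita distance with exponent $1/2$. As a function of the logits $z$, with $p=\operatorname{softmax}(z)$, it is

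$$\ell_{GJM}(z,y)=\|\sqrt p-\sqrt y\|^2\in[0,2].$$

It is bounded and nonconstant, hence not convex in $z$. The derivative of $z\mapsto\sqrt p$ in a direction $v$ has squared norm $\frac14\operatorname{Var}_p(v)\le\frac14\|v\|^2$. Thus $\sqrt{\ell_{GJM}}$ is $\frac12$-Lipschitz.

## 5 Complexity and Generalization Error Analysis

Trained features may depend on the Gaussian matrices of later layers, so we cannot condition on them one layer at a time. We express them as averages of noisy replicas whose laws are close, in relative entropy, to a reference law with independent layers. We then show that each reference layer preserves low complexity, with a failure probability small enough to survive the change of measure.

Put $\nu=\min(n,N)$. For a probability vector $\mu$ on $[N]$, write $\|f\|_\mu^2=\sum_i\mu_i\|f(i)\|^2$.

**Definition 4 (Simple set).** A set $\mathcal F\subset\mathbb R^N$ is *$(r,\mu)$-simple* if $\|f\|_\mu\le r$ on $\mathcal F$ and, for every $\tau\ge r/\sqrt\nu$, it is covered by at most $\exp(r^2/\tau^2)$ closed $\|\cdot\|_\mu$-balls of radius $\tau$. It is *$r$-simple* if this holds for every $\mu$. In that case $\|f\|_\infty\le r$ on $\mathcal F$.

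**Definition 5 (Control).** A family of maps $[N]\to\mathbb R^k$ is *controlled by* $\mathcal F$ if $(\langle v,u(i)\rangle)_i\in\mathcal F$ and $(\langle u(i),u'(i)\rangle)_i\in\mathcal F$ for all $\|v\|\le1$ and all members $u,u'$, possibly equal.

**Lemma 1 (Operations on simple sets).** Fix $\mu$.

(a) Let $q\le10$, and let $\psi$ be $c$-Lipschitz on a subset of $\mathbb R^q$ containing $0$, with $|\psi(0)|\le cr$. Applying $\psi$ coordinatewise, where defined, to elements of $q$ $(r,\mu)$-simple sets gives a $(Ccr,\mu)$-simple set.

(b) An $(r,\mu)$-simple set lies within $\|\cdot\|_\mu$-distance $2r/\sqrt\nu$ of a finite set $\mathcal G$ with $\mathbb E\max_{g\in\mathcal G}|\sum_i\sqrt{\mu_i}\,\xi_ig_i|\le Cr\log N$.

(c) The closed absolutely convex hull of at most $N^3$ $(r,\mu)$-simple sets is $(Cr\log^2N,\mu)$-simple.

**Lemma 2 (Gaussian layer).** Let $r\ge\max(A,\log N)$, and let $\mathcal F$ be absolutely convex and $r$-simple. There is a closed, absolutely convex, $r^C$-simple set $\mathcal F'$, depending only on $\mathcal F,r,n,\sigma$, with the following property. Let $u^1,u^2:[N]\to\mathbb R^k$ be any pair controlled by $\mathcal F$, and let $X$ be an $n\times k$ standard Gaussian matrix. With probability at least $1-e^{-nr}$, the pair $n^{-1/2}\sigma(Xu^1),\ n^{-1/2}\sigma(Xu^2)$ is controlled by $\mathcal F'$.

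Given coefficients $c_1,\dots,c_{j_*}$, we define *replicas* recursively. A replica of depth $0$ is the map $x\mapsto x$. A replica of depth $k$ is

$$H(x)=\sum_{j=1}^{j_*}c_j\,n^{-1/2}\sigma\Big(\frac1j\sum_{s=1}^j(\sqrt n\,W_k+Z_{j,s})H_{j,s}(x)\Big).\tag{2}$$

Here the $H_{j,s}$ are replicas of depth $k-1$, the $Z_{j,s}$ are standard Gaussian matrices, and all of them are independent for fixed $\theta$.

**Lemma 3 (Nearly unbiased replicas).** Let $D\ge1$, let $q\ge2$ be even, and let $r\ge\max(A,q)$. There are coefficients depending only on $q,r,D$, with $j_*\le r^{CD}$ and $\sum_j|c_j|\le2$, such that the following holds. If $\|x\|\le1$, $\|W_1x\|\le r$ and $\|W_k\|\le r$ for $2\le k\le D$, then a replica of depth $D$ satisfies

$$(\mathbb E\|H(x)\|^2)^{1/2}\le r^{CD},\qquad\|\mathbb EH(x)-u_D(x)\|\le r^{CD}2^{-q}.$$

The lemmas are proved in Appendix A. Throughout, $\mathcal V$ is a $\frac12$-net of the unit ball of $\mathbb R^n$ with $|\mathcal V|\le5^n$. The ball is contained in $2\operatorname{conv}\mathcal V$.

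**Theorem 1.** For every $D\ge1$ there is $a=a(D)$ such that the following holds. Fix $x_1,\dots,x_N$ in the unit ball and $\delta\in(0,1)$. With probability at least $1-\delta$ over the initialization, for all $w\in\mathbb R^N$,

$$\mathbb E_\xi\sup_{\theta\in\Theta_\rho}\Big\|\sum_iw_i\xi_i\,u_D(x_i)\Big\|\le\Lambda^a\|w\|.$$

*Proof.* Write "poly" for any quantity bounded by a power of $\Lambda$ whose exponent depends only on $D$.

*Change of measure.* With probability at least $1-\delta/2$, all the norms $\|G_1x_i\|$ and $\|G_k\|$, $2\le k\le D$, are at most $\mathrm{poly}\cdot\sqrt n$. On this event Lemma 3 applies to every $\theta\in\Theta_\rho$ and every $x_i$, with $r=\mathrm{poly}$ and an even $q\in[\log_2N,\log_2N+2]$.

The replica contains $J=\mathrm{poly}$ noise matrices. Denote their collection by $Z$, its law by $P$, and the replica built from the initial weights by $H^0$. Let $P_\theta$ be the law obtained by adding $\sqrt n(W_k-W_k^0)$ to every noise matrix of layer $k$, for each $k$. By (2), $H^0$ under $P_\theta$ has the law of the replica built from $\theta$. The shift has squared norm at most $Jn\rho^2$. Hence, for every event $\mathcal E$,

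$$\mathrm{KL}(P_\theta\|P)\le Jn\rho^2/2,\qquad P_\theta(\mathcal E)^2\le e^{Jn\rho^2}P(\mathcal E).\tag{3}$$

The second inequality is Cauchy–Schwarz.

*The reference law.* Choose $m=\mathrm{poly}$ with $DJ^2e^{-nm}\le\frac\delta2N^{-2}e^{-Jn\rho^2}$. We construct deterministic, absolutely convex, poly-simple sets $\mathcal F_k$. The set $\mathcal F_k$ will control all depth-$k$ replicas inside $H^0$, except with probability $kJ^2e^{-nm}$ over $(G,Z)$.

Let $\mathcal F_0$ be the absolutely convex hull of $(\|x_i\|^2)_i$ and the vectors $(\langle v,x_i\rangle)_i$ with $\|v\|\le1$. Its Gaussian width is at most $2$ for every $\|\cdot\|_\mu$. It is therefore $C$-simple by Sudakov's inequality.

At layer $k$, concatenate $G_k$ and all noise matrices of that layer horizontally into one standard Gaussian matrix $X$. Apart from its coefficient, each summand of (2) equals $n^{-1/2}\sigma(X\tilde u)$. The vector $\tilde u$ has the block $\frac{s_k}j\sum_sH_{j,s}$ against $G_k$, the block $H_{j,s}/j$ against $Z_{j,s}$, and zeros elsewhere.

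These maps $\tilde u$ are independent of $X$. They are controlled by $2A^2\mathcal F_{k-1}$ whenever the previous layer is controlled by $\mathcal F_{k-1}$. Apply Lemma 2, with a polynomial $r\ge m$, to each of the at most $J^2$ pairs of summands. Since $\sum_j|c_j|\le2$, we can take $\mathcal F_k=4\mathcal F'$.

Call $Z$ *bad* if $H^0$ is not controlled by $\mathcal F_D$. By Markov's inequality and (3), with probability at least $1-\delta/2$ over $G$ we have $P_\theta(\text{bad})\le1/N$ for all $\theta\in\Theta_\rho$. Fix an initialization satisfying this and the norm bounds above.

*The supremum.* We may assume $\|w\|=1$. Put $\mu_i=w_i^2$, and take $\mathcal G$ from Lemma 1(b) applied to $\mathcal F_D$. For $v\in\mathcal V$ and good $Z$, write

$$\langle v,H^0(x_i)\rangle=g_i(v,Z)+e_i(v,Z),\qquad g\in\mathcal G,\quad\|e\|_\mu\le\mathrm{poly}/\sqrt\nu.$$

Set $g=e=0$ for bad $Z$. Lemma 3 and Cauchy–Schwarz on the bad event give

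$$\big|\langle v,u_D(x_i)\rangle-\mathbb E_{P_\theta}[g_i+e_i]\big|\le\mathrm{poly}/\sqrt N.$$

Consider $\mathbb E_\xi\sup_{v,\theta}\sum_iw_i\xi_i\langle v,u_D(x_i)\rangle$. The last error contributes poly to it, because $\|w\|_1\le\sqrt N$. The term $g$ contributes poly by Lemma 1(b). If $n\ge N$, the term $e$ contributes at most $\sqrt N\sup\|e\|_\mu=\mathrm{poly}$.

If $n<N$, apply the Donsker–Varadhan inequality with reference measure $\mathrm{Unif}(\mathcal V)\otimes P$, followed by Jensen's inequality:

$$\begin{aligned}n\,\mathbb E_\xi\sup_{v,\theta}\mathbb E_{P_\theta}\sum_iw_i\xi_ie_i&\le n\log5+\frac{Jn\rho^2}2+\log\mathbb E_{v,Z,\xi}\exp\Big(n\sum_iw_i\xi_ie_i\Big)\\&\le n\log5+\frac{Jn\rho^2}2+\frac{n^2}2\sup\|e\|_\mu^2\le n\cdot\mathrm{poly}.\end{aligned}$$

Since $\|z\|\le2\max_{v\in\mathcal V}\langle v,z\rangle$, the theorem follows. ∎

### 5.1 Adam Optimizer

Let $g_t$ be the gradient on the $t$-th mini-batch. The batches may have any sizes and be chosen by any rule. Take $\beta_1,\beta_2\in(0,1)$ with $\beta_1^2<\beta_2$, which includes the default values. Starting from $m_0=v_0=0$, Adam computes

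$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \Delta^t=\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon},$$

where $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$. Layer $k$ is updated by $W_k^t=W_k^{t-1}-\eta_k\Delta_k^t$. We allow $\epsilon=0$, with $0/0=0$.

Let $\Gamma\in(0,\infty]$ be a deterministic bound on all $\|g_t\|$. In [1], $\Gamma=\gamma$. Define

$$c_\beta=\big((1-\beta_2)(1-\beta_1^2/\beta_2)\big)^{-1/2},\qquad\omega=\max_k\eta_k\min\{c_\beta\sqrt{n_kn_{k-1}},\ \Gamma/\epsilon\}.$$

**Lemma 4.** For all $k$ and $t$, we have $\eta_k\|\Delta_k^t\|_F\le\omega$.

A common learning rate $\eta$ gives $\omega\le\eta\Gamma/\epsilon$. The rates $\eta_k=\eta/\sqrt{n_kn_{k-1}}$ have the maximal-update scaling in the width [27]. They give $\omega\le c_\beta\eta$, with no gradient bound and no dependence on $\epsilon$, $n$ or $d$.

**Theorem 2.** Let $f$ be the model after $T$ steps of Adam, and set $\rho=\omega T$ in $\Lambda$. There is $a=a(D)$ such that each of the following statements holds with probability at least $1-\delta$ over the sample and the initialization.

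(a) If $\ell$ is $\gamma$-Lipschitz, then
$$E(f)\le\frac{\gamma\sqrt M\Lambda^a}{\sqrt N}+3L\sqrt{\frac{\log(4/\delta)}{2N}}.$$

(b) If $\sqrt\ell$ is $\gamma_0$-Lipschitz, then with $K=(\gamma_0\sqrt M+\sqrt L)\Lambda^a$,
$$E(f)\le2K\sqrt{\frac{R_{emp}(f)}N}+\frac{K^2}N.$$

(c) If $D=0$ and $\ell$ is $\gamma$-Lipschitz, then
$$E(f)\le\frac{2\sqrt{2M}\,\gamma\rho}{\sqrt N}+L\sqrt{\frac{\log(1/\delta)}{2N}}.$$

*Proof.* By Lemma 4, the output lies in $\Theta_\rho$, which does not depend on the sample. Since $\Lambda\ge2$, constants and logarithms can be absorbed by increasing $a$.

Suppose the conclusion of Theorem 1 holds, as it always does for $D=0$. Put $X_j=\sup_\theta\|\sum_iw_i\xi_{ij}u_D(x_i)\|$. For $\gamma$-Lipschitz functions $h_i$, apply (F4) to $z\mapsto w_ih_i(z/w_i)$, omitting zero weights. Cauchy–Schwarz and Khintchine–Kahane give

$$\mathbb E_\xi\sup_{\Theta_\rho}\sum_iw_i\xi_ih_i(f^\theta(x_i))\le\sqrt2\gamma(B+\rho)\,\mathbb E\Big(\sum_{j\le M}X_j^2\Big)^{1/2}\le\gamma\sqrt M\Lambda^a\|w\|.\tag{4}$$

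(a) Apply Theorem 1 conditionally on the sample and (F5) conditionally on the initialization, each with failure probability $\delta/2$. Then use (4) with all $w_i=1$.

(c) In (F4), the term involving $W_1^0$ has mean zero. The remaining term is at most $\rho\,\mathbb E(\sum_j\|\sum_i\xi_{ij}x_i\|^2)^{1/2}\le\rho\sqrt{MN}$. Apply the second bound in (F5).

(b) Let $R'_{emp}$ be the empirical risk on an independent sample of size $N$. For fixed $\theta$ with $R_{true}>0$,

$$\mathbb E\big(\sqrt{R_{true}}-\sqrt{R'_{emp}}\big)^2\le\operatorname{Var}(R'_{emp})/R_{true}\le L/N.$$

Chebyshev's inequality therefore gives, for $t>0$,

$$\mathbb P\Big(\exists\theta:\sqrt{R_{true}}-\sqrt{R_{emp}}>t+\sqrt{2L/N}\Big)\le2\,\mathbb P\Big(\exists\theta:\sqrt{R'_{emp}}-\sqrt{R_{emp}}>t\Big).\tag{5}$$

Apply Theorem 1 to all $2N$ inputs with failure probability $\delta/4$. Its conclusion is invariant under permuting the inputs. Fix points and an initialization for which it holds, and swap each pair $(i,N+i)$ independently with probability $1/2$.

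Let $\mathcal H\subset[0,\sqrt L]^{2N}$ consist of the vectors of values of $\sqrt\ell$. By (4), $\mathbb E\sup_{h\in\mathcal H}\sum_{i\in I}\xi_ih_i\le K\sqrt{|I|}$ for every index set $I$. If $I$ is shattered at margin $\tau$, the left side is at least $\tau|I|$, so $|I|\le K^2/\tau^2$. By (F6), the sup-norm entropy of $\mathcal H$ is at most $CK^2\tau^{-2}\log^2N$ for $\sqrt{L/N}\le\tau\le\sqrt L$.

After the swaps, $N(R'_{emp}-R_{emp})=Y_h:=\sum_{i\le N}\xi_i(h_{N+i}^2-h_i^2)$. On $\{\|h\|\le s\}$, the increment $Y_h-Y_{h'}$ is $Cs\|h-h'\|_\infty$-subgaussian, and its absolute value is at most $Cs\sqrt N\|h-h'\|_\infty$. Chaining down to scale $\sqrt{L/N}$ gives

$$\mathbb E\sup_{\|h\|\le s}Y_h\le CsK\log^2N.$$

This supremum is convex and $s\sqrt L$-Lipschitz in $\xi$. Apply (F1) and a union bound over the values $s=2^j\sqrt L\le2\sqrt{2NL}$, $j\ge0$. After increasing $a$, with probability at least $1-\delta/4$ every $h$ satisfies $Y_h\le K\max(\|h\|,\sqrt L)$.

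If $\|h\|>\sqrt L$, divide by $N(\sqrt{R'_{emp}}+\sqrt{R_{emp}})\ge\sqrt N\|h\|$ to get $\sqrt{R'_{emp}}-\sqrt{R_{emp}}\le K/\sqrt N$. Otherwise the same bound follows from $R'_{emp}\le L/N$. By (5), after increasing $a$ again, $\sqrt{R_{true}}\le\sqrt{R_{emp}}+K/\sqrt N$ throughout $\Theta_\rho$ with probability at least $1-\delta$. Squaring proves (b). ∎

In the linear setting of [1], we have $\rho\le\eta T\gamma/\epsilon$. Part (c) then replaces the factor $b\sqrt{\log(2/\delta)}$ in the leading term of (1) by $\sqrt M$. It is smaller than (1) whenever $M\le b^2\log(2/\delta)$. The experiments of [1] have $b=64$ and $M\le116$.

**Corollary 1.** With the GJM loss and maximal-update learning rates, for fixed $D,A,B,c_\beta$ and $\eta T$, with probability at least $1-\delta$,

$$R_{true}(f)\le2R_{emp}(f)+\frac{M\operatorname{polylog}(N/\delta)}N,$$

uniformly in the width, the input dimension, the batch size and $\epsilon$.

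*Proof.* Use Theorem 2(b) with $\gamma_0=\frac12$ and $L=2$, together with $2K\sqrt{R_{emp}/N}\le R_{emp}+K^2/N$. ∎

### 5.2 AdamW Optimizer

Let $\lambda>0$, and let $\alpha_t$ be a deterministic schedule with $0\le\alpha_t\lambda\le1$. AdamW updates

$$W_k^t=(1-\alpha_t\lambda)W_k^{t-1}-\alpha_t\eta_k\Delta_k^t.$$

**Theorem 3.** All three parts of Theorem 2 hold for AdamW with

$$\rho=\omega\min\Big\{\sum_{t\le T}\alpha_t,\ \frac1\lambda\Big\}.$$

*Proof.* Let $\kappa=\prod_{t\le T}(1-\alpha_t\lambda)\in[0,1]$. Unrolling the update and using Lemma 4 gives

$$\|W_k^T-\kappa W_k^0\|_F\le\omega\sum_t\alpha_t\prod_{s>t}(1-\alpha_s\lambda).$$

The sum is at most $\sum_t\alpha_t$, and it telescopes to $(1-\kappa)/\lambda$. The matrices $\kappa W_k^0$ form an initialization allowed by Section 4. The proof of Theorem 2 applies to the ball around them. ∎

**Corollary 2.** Corollary 1 holds for AdamW with $\eta/\lambda$ in place of $\eta T$. Its bound is then independent of the number of iterations.

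*Proof.* Theorem 3 gives $\rho\le c_\beta\eta/\lambda$. ∎

## 6 Evaluation of the Bounds

The powers of $N$ in Theorem 2 cannot be improved. A fixed predictor already has fluctuations of order $N^{-1/2}$. If its loss is $L$ with probability $1/N$ and $0$ otherwise, then with constant probability $R_{emp}=0$ and $E=L/N$.

The next result shows that (1) does not extend to arbitrary networks. It adapts the unseen-coordinate example of [28] and the small linear perturbation of [29]. As in [1], each batch is drawn uniformly from a fixed partition of the sample.

**Proposition 1.** Fix $b$, $\beta_1,\beta_2\in(0,1)$ and $\epsilon\in(0,1]$. For every $N$ divisible by $b$, there are a network, a distribution and a loss with the following properties. The loss is affine and 1-Lipschitz in the output, 2-Lipschitz in $\theta$, and lies in $[0,4/\epsilon]$ on a box containing all iterates. Adam with $T=2N^2$ and $\eta=1/T$ has $E(f)\ge(1-\beta_1)/13$ with probability at least $1-(N+1)e^{-N}$.

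For these parameters and fixed $\delta$, the expression (1) is $O(N^{-1/2})$.

*Proof.* Let $d=N2^N$, and let $x$ be uniform on $\{0,1\}^d$. (The input can be supplied as $x/\sqrt d$ and rescaled inside the network.) Take a small $0<\zeta\le1/d$, and put $s=\eta\zeta/\epsilon$ and $\tau=s\big(N^2-\frac{1-\beta_1}{2b}\big)$. Start from $\theta=0$, with

$$f^\theta(x)=\zeta\langle x,\theta\rangle+\big(\max_jx_j\theta_j-\tau\big)_+,\qquad\ell=4/\epsilon-f^\theta(x).$$

As in max pooling, the gradient of the maximum goes to the first maximizer. Every gradient coordinate lies in $[-2,0]$, so the iterates stay in $[0,2/\epsilon]^d$. The stated bounds on the loss follow.

Call a coordinate *good* if it equals $1$ on every training input. With the stated probability, a good coordinate exists and every batch occurs in the first $N^2$ steps.

While the pooling term is inactive, each coordinate gains at most $s$ per step. The term therefore contributes nothing to the first $N^2$ gradients. In each of those steps a good coordinate gains exactly $s\epsilon/(\epsilon+\zeta)$. Any other coordinate gains at most $s(1-\frac{1-\beta_1}b)$ in some step. For small $\zeta$, exactly the good coordinates exceed $\tau$ after step $N^2$.

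From then on, the first good coordinate $j$ receives the pooling gradient and gains at least $\eta(1-\beta_1)/3>s$ per step. The others gain at most $s$, so $j$ remains the maximizer. At the end, $\theta_j\ge(1-\beta_1)/6$ and all other coordinates are at most $\zeta/\epsilon$.

Thus $f^\theta(x)=x_j\theta_j+o(1)$ uniformly as $\zeta\to0$. The sample mean of $x_j$ is $1$ and its true mean is $1/2$. Hence $E(f)\ge(1-\beta_1)/12-o(1)$. ∎

## 7 Conclusion

For smooth, fully connected networks with Gaussian initialization, Adam and AdamW generalize at the optimal rate in $N$, up to logarithms, at every width. A Lipschitz loss gives $N^{-1/2}$, and a Lipschitz square root gives up to $1/N$.

The results have limits. Our exponent $a(D)$ is exponential in the depth, so the deep-network bounds describe rates and are not numerically useful. Their dependence on $\eta T$, or on $\eta/\lambda$, is polynomial, whereas (1) is linear in $\eta T$. The proof does not cover ReLU, because Lemma 3 needs high-order smoothness.

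## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 1

(a) Extend $\psi$ to a $c$-Lipschitz function on $\mathbb R^q$ and take products of covers.

(b) Let $\mathcal G$ be a maximal subset whose pairwise distances exceed $2r/\sqrt\nu$. Then $|\mathcal G|\le e^\nu$. Dudley's inequality bounds the expectation by

$$C\Big(r+\int_{r/\sqrt\nu}^r\frac r\tau\,d\tau\Big)\le Cr\log N.$$

The same bound holds with Gaussians in place of signs.

(c) The union is $(r',\mu)$-simple with $r'=Cr\sqrt{\log N}$. Apply (b) to it. The hull of the union lies within $2r'/\sqrt\nu$ of the hull of $\mathcal G$, whose Gaussian width is at most $Cr'\log N$. Sudakov's inequality gives the required covers. ∎

### A.2 Proof of Lemma 2

Write $O^*(y)$ for a quantity at most $r^Cy$. Let $U_i$ be the matrix with columns $u^1(i),u^2(i)$, each of norm at most $r$. Restricting to the span of all these columns, we may assume $k\le2N$. Let $g_1,\dots,g_n$ be the rows of $X$, and put $h=\lceil\log_2\nu\rceil$.

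**Step 1: a small family of projections.** Put $\Sigma_\mu=\sum_i\mu_iU_iU_i^\top$ and $S=\Sigma_\mu+I/\nu$. For $i\sim\mu$, the matrix $S^{-1/2}(U_iU_i^\top+I/\nu)S^{-1/2}$ has mean $I$ and norm at most $3r^2\nu$. By (F3), for a fixed $q=O^*(\nu)$, every $\mu$ admits indices $i_1,\dots,i_q$ with

$$\Sigma_\mu\preceq2\hat\Sigma+2I/\nu,\qquad\hat\Sigma=\frac1q\sum_jU_{i_j}U_{i_j}^\top.$$

Each sequence of indices defines a chain of projections $0=P_0\preceq P_1\preceq\dots\preceq P_{h+1}=I$. For $1\le l\le h$, $P_l$ projects onto the leading $\min(2^l,k)$ eigenvectors of $\hat\Sigma$. There are at most $N^q=e^{O^*(n)}$ chains. Put $Q_l=I-P_l$. Since $\operatorname{tr}\hat\Sigma\le2r^2$, every $\mu$ has a chain with

$$\|Q_l\Sigma_\mu Q_l\|=O^*(2^{-l})\qquad(0\le l\le h).\tag{A.1}$$

**Step 2: telescoping.** It suffices to treat the vectors $F(i)=\frac1n\sum_av_a\Phi(U_i^\top g_a)$ in two cases, which we label by an exponent $\iota$:

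- $\iota=0$: $v\in\sqrt n\,\mathcal V$ and $\Phi(z)=\sigma(z_c)$;
- $\iota=1$: all $v_a=1$ and $\Phi(z)=\sigma(z_c)\sigma(z_{c'})$.

Here $c,c'\in\{1,2\}$. In both cases, numbers $t_a\ge1$ with $\sum_at_a^2=O^*(n)$ satisfy

$$\sum_av_a^2t_a^{2\iota}=O^*(n),\qquad\sum_a|v_a|t_a^{1+\iota}=O^*(n).\tag{A.2}$$

Below, a *covariance* is a positive semidefinite $2\times2$ matrix $\Xi$ of trace at most $2r^2$. Let $\bar\Phi(z,\Xi)=\mathbb E\Phi(z+\Xi^{1/2}g)$ with $g\sim N(0,I_2)$. The derivatives of $\Phi$ of orders one to three are $O^*((1+\|z\|)^\iota)$. Along a segment of covariances, $\frac d{ds}\bar\Phi(z,\Xi+s\Xi')=\frac12\mathbb E\operatorname{tr}(\Xi'\nabla^2\Phi)$. Hence, for $t\ge1$,

$$\bar\Phi\text{ and }\nabla_z\bar\Phi\text{ are }O^*(t^\iota)\text{-Lipschitz in }(z,\Xi)\text{ on }\{\|z\|\le3rt\}.\tag{A.3}$$

For a chain, define

$$\Xi_l(i)=U_i^\top Q_lU_i,\qquad F_l(i)=\frac1n\sum_av_a\bar\Phi(U_i^\top P_lg_a,\Xi_l(i)).$$

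Then $F_{h+1}=F$. Also define

$$b_a=1+\sum_{l=0}^{h+1}\Big(\max_i\|U_i^\top P_lg_a\|+\big(\|P_lg_a\|-\sqrt{\operatorname{rank}P_l}\big)_+\Big).$$

Each $b_a$ is an $O^*(1)$-Lipschitz function of $g_a$ with second moment $O^*(1)$. By (F1), $(\sum_ab_a^2)^{1/2}=O^*(\sqrt n+s)$ except with probability $e^{-s^2/2}$.

Fix $l\le h$ and condition on $(P_lg_a)_a$. Then $F_{l+1}$ is a function $F_{l+1}[w]$ of the standard Gaussian vector $w=((P_{l+1}-P_l)g_a)_a$, and its mean is $F_l$. The numbers $b_a'=1+\max_i\|U_i^\top P_lg_a\|\le b_a$ are now fixed.

For each $i$, the centered $a$-th summand has $L_{2+\log N}$-norm $O^*(|v_a|(b_a')^\iota/n)$. By (F2), Markov's inequality and a union bound over $i$, the set of $w'$ with

$$\|F_{l+1}[w']-F_l\|_\infty=O^*\Big(\tfrac1n\big(\textstyle\sum_av_a^2(b_a')^{2\iota}\big)^{1/2}\Big)$$

has measure at least $1/2$. By (F1), except with probability $e^{-s^2/2}$, we can write $w=w'+(d_a)_a$, with $w'$ in this set and $\sum_a\|d_a\|^2\le s^2$.

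Choose $s^2=O^*(n)$ so that these events hold simultaneously for all chains, all $(v,\Phi)$ and all $l$, with probability at least $1-e^{-nr}$. We work on this event, which does not depend on $\mu$.

Let $t_a$ be the least power of two that is at least $b_a+\|d_a\|$. Then (A.2) applies, and up to a sup-norm error $O^*(n^{-1/2})$,

$$F_{l+1}-F_l=\frac1n\sum_av_a\Psi(y_a,\varphi_a,\Xi_{l+1}),\tag{A.4}$$

where

$$\Psi(y,\varphi,\Xi)=\bar\Phi(y,\Xi)-\bar\Phi(y-\varphi,\Xi),\qquad y_a(i)=U_i^\top P_{l+1}g_a,\qquad\varphi_a(i)=U_i^\top d_a.$$

Now fix $\mu$ and use its chain. Since $d_a$ lies in the range of $Q_l$, (A.1) gives $\|\varphi_a\|_\mu=O^*(t_a2^{-l/2})$. For $l=h$, (A.2) and (A.3) show that (A.4) has $\|\cdot\|_\mu$-norm $O^*(\nu^{-1/2})$. It remains to treat $l<h$. Put $p=2^{l+1}<2N$.

**Step 3: the covariances.** Let $\zeta$ be a randomly signed sum of an orthonormal basis of the range of $P_{l+1}$. Then $\|\zeta\|\le\sqrt p$, and each entry of $\Xi_{l+1}(i)$ has the form

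$$\langle u^c(i),u^{c'}(i)\rangle-\mathbb E_\zeta\langle\zeta,u^c(i)\rangle\langle\zeta,u^{c'}(i)\rangle.$$

Both factors in the expectation are $r$-subgaussian. Clipping them at $\pm Cr\sqrt{\log N}$ changes it by $O^*(1/N)$. The entries therefore belong to

$$\mathcal Q_p=\mathcal F+\operatorname{absconv}\{\operatorname{clip}(f)\operatorname{clip}(f'):f,f'\in\sqrt p\,\mathcal F\}+\{f:\|f\|_\infty\le r^C/N\}.$$

By Lemma 1, this set is $O^*(\sqrt p)$-simple. It does not depend on $u^1,u^2$ or $X$.

**Step 4: the increments.** For a power of two $t\ge1$, let $\mathcal A_{p,t}$ consist of the vectors $t^{-1-\iota}\Psi(y,\varphi,\Xi)$, over the five choices of $\Phi$ and all triples satisfying these conditions:

- the components of $y$ lie in $(\sqrt p+t)\mathcal F$, and $\max_i\|y(i)\|\le t$;
- the components of $\varphi$ lie in $t\mathcal F$, and $\|\varphi\|_\mu\le r^Ct/\sqrt p$;
- each $\Xi(i)$ is a covariance, and the entries of $\Xi$ lie in $\mathcal Q_p$.

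The $a$-th triple in (A.4) satisfies these conditions with $t=t_a$. We claim that $\mathcal A_{p,t}$ is $(O^*(1),\mu)$-simple. Its elements have norm $O^*(1)$ by (A.3). For $t\ge\sqrt p$, the claim follows from (A.3) and Lemma 1(a).

Suppose $t<\sqrt p$. We have $\Psi=\int_0^1\langle\nabla_z\bar\Phi(y-s\varphi,\Xi),\varphi\rangle\,ds$. Thus (A.3) gives, at each index $i$,

$$|\Psi(y,\varphi,\Xi)-\Psi(y',\varphi',\Xi')|\le O^*(t^\iota)\Big(\|\varphi-\varphi'\|+\|\varphi'\|\big(\|y-y'\|+\|\Xi-\Xi'\|\big)\Big).$$

Let $\tau\ge\nu^{-1/2}$. Cover the allowed $\varphi$ in $\|\cdot\|_\mu$ by $e^{O^*(\tau^{-2})}$ balls of radius $O^*(t\tau)$, with allowed centers $\varphi'$. For each center with $\|\varphi'\|_\mu>0$, define a new probability vector

$$\mu_i'=\mu_i\|\varphi'(i)\|^2/\|\varphi'\|_\mu^2.$$

The sets $\mathcal F$ and $\mathcal Q_p$ are simple for every measure. We can therefore cover the allowed $(y,\Xi)$ in $\|\cdot\|_{\mu'}$ by $e^{O^*(\tau^{-2})}$ balls of radius $O^*(\sqrt p\,\tau)$, again with allowed centers. If $\|\varphi'\|_\mu=0$, one center suffices. The resulting error in $\|\cdot\|_\mu$ is

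$$O^*(t^\iota)\Big(t\tau+\frac t{\sqrt p}\cdot\sqrt p\,\tau\Big)=O^*(t^{1+\iota}\tau).$$

The factors of $\sqrt p$ cancel, which proves the claim.

**Step 5: assembling the sets.** Let $t_0$ be the least power of two that is at least $N$. Let $\Phi_\infty$ be $\Phi$ with $\sigma_\infty$ in place of $\sigma$. For $\|z\|\le3r$, admissibility gives

$$|t^{-1-\iota}\bar\Phi(tz,\Xi)-\Phi_\infty(z)|=O^*(1/t).$$

For $t\ge t_0$, multiply $y$ and $\varphi$ by $t_0/t$. This shows that $\mathcal A_{p,t}$ lies within sup-distance $O^*(1/N)$ of $\mathcal A_{p,t_0}$. Hence $\bigcup_{t\ge t_0}\mathcal A_{p,t}$ is a single $(O^*(1),\mu)$-simple set, and only $O(\log^2N)$ sets remain.

Let $\mathcal K_\mu$ be the closed absolutely convex hull of the following: all sets $\mathcal A_{p,t}$, the $\|\cdot\|_\mu$-ball of radius $\nu^{-1/2}$, and the vectors $\bar\Phi(0,\Xi)$ for covariances with entries in $\mathcal F$. By Lemma 1, $\mathcal K_\mu$ is $(O^*(1),\mu)$-simple. It does not depend on $u^1,u^2$ or $X$.

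We have $F_0\in\mathcal K_\mu$, because $|\frac1n\sum_av_a|\le1$. Summing (A.4) over $l$ and using (A.2) gives $F\in r^C\mathcal K_\mu$ for every $\mu$. Therefore $\mathcal F'=\bigcap_\mu2r^C\mathcal K_\mu$ has all the required properties. ∎

### A.3 Proof of Lemma 3

*Coefficients.* Take an integer $j_0\ge4q^2$ and put $j_*=4q^2j_0$. Every point of $[0,1/j_0]$ is within $1/j_*$ of a node $1/j$ with $j_0\le j\le j_*$. For a polynomial $\pi$ of degree at most $q$, the Markov brothers' inequality gives $\max|\pi'|\le2q^2j_0\max|\pi|$ on this interval. It follows that $|\pi(0)|\le2\max_j|\pi(1/j)|$.

By Hahn–Banach, there are coefficients $c_j$, zero for $j<j_0$, such that

$$\sum_j|c_j|\le2,\qquad\sum_jc_j\pi(1/j)=\pi(0)\quad\text{whenever }\deg\pi\le q.\tag{A.5}$$

*Fluctuations.* For a random vector $V$, let $\operatorname{osc}(V)$ be the supremum of $\|\psi(V)-\mathbb E\psi(V)\|_{L_q}$ over 1-Lipschitz real functions $\psi$. A $c$-Lipschitz map multiplies it by at most $c$. Conditioning shows that it is subadditive over independent summands.

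Let $H$ be a replica of depth $k-1$ evaluated at $x$. Put

$$S_{k-1}=1+\big\|\|H\|\big\|_{L_q}+\sqrt n\operatorname{osc}(H),$$

so $S_0\le2$. The vector $Y=(\sqrt nW_k+Z)H$ has the law of $\sqrt nW_kH+\|H\|g$, where $g\sim N(0,I_n)$ is independent of $H$. Averaging first over $H$ and then over $g$ gives

$$\operatorname{osc}(Y)\le\sqrt n(r+\sqrt q)\operatorname{osc}(H)+C\sqrt q\,\mathbb E\|H\|,\qquad\big\|\|Y\|\big\|_{L_q}\le\sqrt n(r+\sqrt q)S_{k-1}.$$

For $k=1$, $H=x$ is constant, so only the bound $\|W_1x\|\le r$ is needed.

The activation is $A$-Lipschitz and $|\sigma(0)|\le A$. Hence (2) and (A.5) give $S_k\le r^CS_{k-1}$, whatever the value of $j_0$. This proves the norm bound. It also shows that every coordinate of $Y-\mathbb EY$ has $L_q$-norm at most $r^{CD}$.

*Bias.* Fix a coordinate of $Y$, with mean $z$. Let $e_j$ be the average of $j$ independent centered copies of it. By (F2), choosing $j_0=\lceil r^{C'D}\rceil$ with a large absolute constant $C'$ ensures $\|e_j\|_{L_q}\le1/(2A)$ for $j\ge j_0$. Taylor's theorem gives

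$$\Big|\mathbb E\sigma(z+e_j)-\sum_{m<q}\frac{\sigma^{(m)}(z)}{m!}\mathbb Ee_j^m\Big|\le A^q\,\mathbb E|e_j|^q\le2^{-q}.$$

The first cumulant of $e_j$ vanishes, and its $i$-th cumulant is proportional to $j^{1-i}$. Thus, for $1\le m<q$, the moment $\mathbb Ee_j^m$ is a polynomial in $1/j$ of degree less than $q$ with zero constant term. By (A.5),

$$\Big|\sum_jc_j\mathbb E\sigma(z+e_j)-\sigma(z)\Big|\le2^{1-q}.$$

Since $\mathbb EY=\sqrt nW_k\mathbb EH$, the norm of the bias at depth $k$ is at most $2^{1-q}$ plus $Ar$ times its norm at depth $k-1$. The bias at depth $0$ is zero, and the claim follows. ∎

### A.4 Proof of Lemma 4

In each coordinate, Cauchy–Schwarz gives

$$|\hat m_t|\le\sum_{s\le t}\beta_1^{t-s}|g_s|\le\Big(\sum_{j\ge0}(\beta_1^2/\beta_2)^j\Big)^{1/2}\Big(\sum_{s\le t}\beta_2^{t-s}g_s^2\Big)^{1/2}\le c_\beta\sqrt{\hat v_t}.$$

Hence $\|\Delta_k^t\|_F\le c_\beta\sqrt{n_kn_{k-1}}$. Also, $\hat m_t$ is a convex combination of gradients, as observed in [1]. This gives $\|\Delta_k^t\|_F\le\Gamma/\epsilon$. ∎
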